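# Optimal Polynomial-Size Linear Relaxations for Binary Collective Classification against Edge Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Associative Markov Networks (AMN) can be trained against an attacker who deletes edges by replacing the attacker's integer program with a linear program (LP). We determine how accurate this method can be for two labels and no edge features. We allow every polynomial-size LP whose feasible region depends only on the numbers of nodes and edges and on the budget, so that the edge list enters through the objective. Errors are measured per edge, in units of the largest edge weight. The best worst-case error for the attacker's problem is $1/6$. When the budget is a fixed fraction $\delta\le 1/3$ of the edges, it is $\delta-\frac32\delta^2$. For the defender's objective, where Zhou and Vorobeychik (2020) state the coefficient $5/6$, the best coefficient is $4/27$. One family of relaxations comes arbitrarily close to all three values and still yields a convex quadratic program for learning. The matching lower bounds use no complexity assumption.

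## 1 INTRODUCTION

A collective classifier labels the nodes of a graph jointly, treating each link as evidence that its endpoints belong to the same class. An adversary who removes links can therefore change the prediction without touching any feature. Zhou and Vorobeychik (2020) defend Associative Markov Networks by including the deletions in the inner maximization of max-margin learning. They relax this maximization to an LP and dualize it, which gives a convex quadratic program (QP).

The relaxation has a price. Suppose that the graph has $m$ edges, the loss has weight $C$, and the exact robust classifier has largest edge weight $\epsilon$. For two labels, the case used in all their experiments, they state that the QP exceeds the exact robust objective by at most $\frac56Cm\epsilon$. This leaves open whether a better LP could reduce the coefficient, perhaps to zero.

We settle this question for two labels, edge deletion, and no edge features. We work in the standard model with one polyhedron per input size (Section 3.1).

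First, we tighten one constraint and branch on a constant number of high-degree nodes. For any $\eta>0$, the resulting LP overestimates the attacker's optimum by at most $\frac16+\eta$ per edge, in units of the largest edge weight (Theorem 4.3). Its QP is within $(\frac4{27}+\eta)Cm\epsilon$ of the exact robust objective (Theorem 4.4).

Second, we show that no polynomial-size LP in the model improves either constant (Theorems 5.3 and 5.4). For the attacker, the bounds match at every rational budget fraction $\delta\le\frac13$. For the defender, the loss also affects the learned weights. If the LP is exact when the edge weights vanish, the true robust objective of those weights can be nearly $\frac4{27}Cm\epsilon$ above the optimum.

**Related Work** Max-margin learning of AMN is due to Taskar et al. (2004), and Torkamani and Lowd (2013) adapted it to attacks on features. Kulesza and Pereira (2007) and Meshi et al. (2016) study learning with relaxed inference in general. The closest work is Zhou and Vorobeychik (2020), and we know of no published improvement of their guarantee. Our rounding starts from the threshold method of Kleinberg and Tardos (2002). It also writes a budgeted LP optimum as a mixture of two integral solutions, as Burch et al. (2003) do for network interdiction. The constants come from how we interpolate between these two solutions.

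The model for our lower bounds goes back to Yannakakis (1991), in the form used by Chan et al. (2016) and Braun et al. (2019). Chan et al. and Kothari et al. (2017) transfer Sherali–Adams gaps to general LPs by hiding a small instance among many unused variables. Our attacks must spend their budget on actual edges, so we need hard graphs that use every node. Brown-Cohen and Raghavendra (2020) and Pelleriti and Pokutta (2026) avoid unused variables, but under independence conditions that cut constraints do not meet. We combine the junta argument of Chan et al. with local Gaussian distributions in the manner of Charikar et al. (2009). Our Fourier estimate follows the analysis of Boolean hidden matching by Gavinsky et al. (2007).

## 2 BACKGROUND

The training graph has $N$ nodes and $m$ edges, numbered $1,\dots,m$. Node $i$ has features $\mathbf x_i$ and a true label $\hat y_i\in\{1,2\}$. The weights $\mathbf w$ consist of node vectors $\mathbf w_n^1,\mathbf w_n^2$ and edge weights $w_e^1,w_e^2\ge0$. As in the analysis of Zhou and Vorobeychik, edges carry no features. We write $\epsilon(\mathbf w)=\max\{w_e^1,w_e^2\}$ and $x_+=\max\{x,0\}$.

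A labeling $y$ *cuts* the edge $f=\{i,j\}$ if $y_i\ne y_j$. Put $\omega_f(y)=0$ in that case, and $\omega_f(y)=w_e^k$ if $y_i=y_j=k$. The node scores and the *damage* of an edge are

$$\theta_i(k)=(\mathbf w_n^k-\mathbf w_n^{\hat y_i})\cdot\mathbf x_i+\mathbf 1[k\ne\hat y_i],\qquad d_f(y)=\omega_f(\hat y)-\omega_f(y).$$

A labeling $y$ together with a set $R\subseteq[m]$ of deleted edges has value

$$A(y,R;\mathbf w)=\sum_i\theta_i(y_i)-\sum_{f\notin R}d_f(y).$$

The pair $(y,R)$ is an *attack* if $|R|\le D$, where the integer $D\le m$ is the budget. The robust loss and the defender's objective are

$$L(\mathbf w)=\max_{y,\ |R|\le D}A(y,R;\mathbf w),\qquad F(\mathbf w)=\tfrac12\|\mathbf w\|^2+C\,L(\mathbf w).$$

Let $\mathbf w^*$ be the unique minimizer of $F$. This is problem (5) of Zhou and Vorobeychik. Their LP maximizes

$$\sum_{i,k}\theta_i(k)y_i^k+\sum_f\Big(\sum_kw_e^kz_f^k-\omega_f(\hat y)e_f\Big)\tag{1}$$

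over nonnegative variables such that, for all $i$, $k$ and $f=\{i,j\}$,

$$y_i^1+y_i^2=1,\qquad z_f^k\le y_i^k,\quad z_f^k\le y_j^k,\qquad z_f^k\le e_f\le1,\qquad\sum_f(1-e_f)\le D.\tag{2}$$

We do not use their rounding analysis, because their randomized rounding meets the budget only in expectation. To see why this matters, take a star with all true labels equal to 1 and edge weights $(1,0)$. Let $\theta_i(2)$ be $m-D$ at the center and $-1$ at the leaves. Then $L=0$.

If the center has $y^2=x$, then (1) is at most $(m-D)x-(mx-D)_+$. The LP optimum is therefore $D(m-D)/m$, attained at $x=D/m$ and $e_f=z_f^1=1-x$. Their Corollary 4.4 would bound the gap by $\frac56\sum_{f,k}w_e^kz_f^k=\frac56(m-D)$, which fails for $\frac56m<D<m$. At $D=m/2$ the gap is $m/4$, so reaching $1/6$ requires a different LP.

## 3 RELAXING ROBUST AMN

### 3.1 MODEL

The set of attacks depends only on $(N,m,D)$. An *instance* consists of an edge list, true labels, features and weights. For each $(N,m,D)$, a *relaxation scheme* specifies

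- a polyhedron $Q$, and a point $v(y,R)\in Q$ for every attack;
- for every instance, an affine function $\ell$ such that $\ell(v(y,R))=A(y,R;\mathbf w)$ for all attacks.

The relaxed loss is $\hat L(\mathbf w)=\sup_Q\ell\ge L(\mathbf w)$. The relaxed objective is $\hat F(\mathbf w)=\frac12\|\mathbf w\|^2+C\hat L(\mathbf w)$.

The scheme has *polynomial size* if $Q$ is described by $N^{O(1)}$ inequalities and any number of equations. We do not require $Q$ or $\ell$ to be efficiently computable. The scheme is *node-exact* if $\hat L(\mathbf w)=L(\mathbf w)$ whenever $\epsilon(\mathbf w)=0$.

Program (1)–(2) is a node-exact scheme of polynomial size. To make its constraints independent of the graph, introduce the variables $z_f^k$ for every edge number $f$ and every possible pair of endpoints. The objective then reads only those that occur in the edge list. Any fixed number of Sherali–Adams rounds on this LP gives another such scheme.

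### 3.2 A TIGHTER RELAXATION

Fix an integer $h\ge1$, and let $H$ consist of $h$ nodes of largest degree (all nodes if $N<h$). We add to (2) the constraints

$$z_f^1+z_f^2\le e_f\quad\text{for all }f,\qquad y_i^1\in\{0,1\}\quad\text{for all }i\in H.\tag{3}$$

Let $\hat L_h(\mathbf w)$ be the maximum of (1) subject to (2) and (3), and let $\hat F_h$ be the corresponding objective.

Each labeling $\sigma$ of $H$ gives an LP $\max\{\mathbf c(\mathbf w)^\top\mathbf v:\mathbf B\mathbf v\le\mathbf b_\sigma\}$, where $\mathbf c$ is affine in $\mathbf w$. By duality, minimizing $\hat F_h$ is the convex QP

$$\min\ \tfrac12\|\mathbf w\|^2+C\xi\quad\text{s.t.}\quad w_e^1,w_e^2\ge0,\qquad\xi\ge\mathbf b_\sigma^\top\boldsymbol\mu_\sigma,\quad\mathbf B^\top\boldsymbol\mu_\sigma=\mathbf c(\mathbf w),\quad\boldsymbol\mu_\sigma\ge0\ \text{ for all }\sigma.$$

It has $O(2^h(N+m))$ constraints.

The dependence of $H$ on the graph can be removed. Start from the graph-independent form of (2) and of the linear constraints in (3). For every set of $h$ nodes, take the convex hull of the $2^h$ faces on which these nodes are integral, and intersect all these hulls. The convex hull of $k$ polytopes with $r$ inequalities each is a projection of a polyhedron with $k(r+1)$ inequalities (Balas, 1998). For fixed $h$, we thus obtain a node-exact scheme of polynomial size with $L\le\hat L\le\hat L_h$. It inherits the upper bounds below.

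## 4 UPPER BOUND ANALYSIS

We first reduce a fractional solution to two integral pairs, one under budget and one over. We then build three attacks from them and compare their values. The same comparison serves both the attacker and the defender.

The relaxation is exact when $\epsilon(\mathbf w)=0$. Otherwise we divide all scores by $\epsilon(\mathbf w)$ and exchange the labels if necessary. In the proofs we may thus assume that $w_e^1=1$ and $w_e^2=u\in[0,1]$, with arbitrary real node scores.

### 4.1 ROUNDING WITHIN THE BUDGET

**Lemma 4.1.** *For any weights with $\hat L_h(\mathbf w)>L(\mathbf w)$, there are pairs $(y^{(0)},R_0)$ and $(y^{(1)},R_1)$ with $|R_0|<D<|R_1|$ and the following properties. Here $c=|R_1|-|R_0|$ and $p=(D-|R_0|)/c$.*

1. *$\hat L_h(\mathbf w)\le(1-p)A(y^{(0)},R_0;\mathbf w)+pA(y^{(1)},R_1;\mathbf w)$.*
2. *The set $B$ on which the two labelings differ is disjoint from $H$, and each labeling is constant on $B$.*
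3. *For $b\in\{0,1\}$, every $f\in R_b$ has $d_f(y^{(b)})>0$.*
4. *No edge of $R_1\setminus R_0$ is cut by $y^{(0)}$.*

*Proof.* Take an optimal fractional solution and a uniform $\tau\in(0,1)$. Give node $i$ label 1 if and only if $\tau\le y_i^1$. Any two of these threshold labelings satisfy property 2.

Keep edge $f$ when $\tau$ lies in a fixed set of measure $e_f$ that contains $(0,z_f^1)\cup(1-z_f^2,1)$. Such a set exists by (3). Both endpoints receive label 1 on the first interval and label 2 on the second. Hence the random pair has $\mathbb EA\ge\hat L_h$ and $\mathbb E|R|\le D$. Both inequalities persist if we restore all deleted edges of nonpositive damage.

Let $\mathcal P$ be the finite set of pairs made of a threshold labeling and any set of edges with positive damage under it. Maximize $\mathbb EA$ over distributions on $\mathcal P$ with $\mathbb E|R|\le D$. The optimum is at least $\hat L_h$, and so exceeds $L$.

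A basic optimal solution has at most two nonzero variables, counting the slack of the budget constraint. It cannot be supported on attacks alone. It therefore consists of two pairs with $|R_0|<D<|R_1|$, and it uses the budget exactly. Among such optimal solutions choose one with the least $c$. Properties 1–3 hold.

Suppose that $y^{(0)}$ cuts some $f\in R_1\setminus R_0$. Then $d_f(y^{(0)})\ge d_f(y^{(1)})>0$. Plot the two pairs as points $(|R|,A)$, and let $\lambda$ be the slope of the line through them. If $d_f(y^{(0)})\ge\lambda$, add $f$ to $R_0$. Otherwise $d_f(y^{(1)})<\lambda$, and we remove $f$ from $R_1$.

The changed pair is still in $\mathcal P$ and lies on or above the line. If it has $|R|=D$, it is an attack of value greater than $L$. If not, we have an optimal solution with smaller $c$. Both are impossible, which proves property 4. ∎

For such pairs, fix a set $T\subseteq R_1\setminus R_0$ of exactly $c$ edges. Call an edge *inner* if both endpoints lie in $B$. Call it *free* if it is inner and lies in neither $R_0$ nor $R_1$. We use four counts:

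- $\alpha$ is the number of inner edges in $T$;
- $m'$ is the number of edges that are inner or in $T$;
- $m_=$ and $m_{\ne}$ are the numbers of free edges whose endpoints have equal and different true labels.

**Lemma 4.2.** *Let the edge weights be $(1,u)$. Suppose that two pairs with $|R_0|<D<|R_1|$ satisfy properties 2 and 3. Put $V_b=A(y^{(b)},R_b;\mathbf w)$ and*

$$\Lambda=(1-p)V_0+pV_1-L(\mathbf w)-m/\sqrt h.$$

*Then, with $t=1-\sqrt{1-p}$,*

$$\Lambda\le p(1-p)(c-u\alpha),\tag{4}$$

$$\Lambda\le p(1-p)\big(\alpha+(1+u)(m-c)\big),\tag{5}$$

$$\Lambda\le t(1-t)^2\Big(m'+u\big(m_{\ne}+(m_=-c+\alpha)_+-\alpha\big)\Big).\tag{6}$$

*Proof.* An inner edge of $T$ has positive damage under $y^{(1)}$ although it is not cut. Its endpoints therefore have true label 1, label 2 under $y^{(1)}$, and label 1 under $y^{(0)}$. Its damage under $y^{(1)}$ is $1-u$.

Let $\nu=V_1-V_0$. The first pair is an attack. The second becomes one if we restore a uniformly random set of $|R_1|-D=(1-p)c$ edges of $T$, at expected cost at most $(1-p)(c-u\alpha)$. These two attacks give

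$$\Lambda\le p\nu,\qquad\Lambda\le(1-p)(c-u\alpha-\nu).\tag{7}$$

Combining them with weights $1-p$ and $p$ gives (4).

The third attack depends on a number $x\in[0,1]$ and a set $Z$ of inner edges outside $R_0$, subject to

$$cx+|Z|x(1-x)\le cp.\tag{8}$$

Each $i\in B$ draws an independent bit $\zeta_i$ of mean $x$ and takes its label from $y^{(\zeta_i)}$. The other nodes keep their common label. Each edge $f$ that meets $B$ has a fixed *anchor* endpoint $i\in B$, and we set $\zeta_f=\zeta_i$. Every other edge draws its own independent bit $\zeta_f$ of mean $x$. We delete $f$ if $f\in R_{\zeta_f}$. We also delete $f\in Z$ if its anchor draws 0 and its other endpoint draws 1.

By (8), the expected number of deletions is at most $D$. Nodes of $B$ have degree at most $2m/h$, so each deletion indicator is correlated with at most $4m/h$ indicators, itself included. Each covariance is at most $1/4$, so the number of deletions has variance at most $m^2/h$. Its expected excess over $D$ is then at most $m/\sqrt h$. We restore the excess edges, at cost at most 1 each.

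Before this repair, the node scores and the non-inner edges contribute in expectation exactly what they contribute to $(1-x)V_0+xV_1$. An inner edge deviates only when its endpoints draw different bits, and each of the two ways has probability $x(1-x)$. Its expected shortfall is $x(1-x)\phi_f$, where

$$\phi_f=\sum_{b:\,f\notin R_b}\omega_f(y^{(b)})-\mathbf 1[f\in Z]\,\omega_f(\hat y).$$

Consequently

$$\Lambda\le(p-x)\nu+x(1-x)\sum_{f\text{ inner}}\phi_f.\tag{9}$$

Outside $Z$, a free edge has $\phi_f=1+u$ and any other inner edge has $\phi_f\le1$. Taking $x=p$ and $Z=\emptyset$ gives (5).

For (6), take $x=t$, so that $p-t=t(1-t)$ and $1-p=(1-t)^2$. Condition (8) becomes $|Z|\le c$. Put the $\alpha$ inner edges of $T$ into $Z$; each then has $\phi_f=0$. Add $\min\{m_=,c-\alpha\}$ free edges with equal true labels. Each of these has $\omega_f(\hat y)\ge u$, and hence $\phi_f\le1$. Thus

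$$\sum_f\phi_f\le m'-c+u\big(m_{\ne}+(m_=-c+\alpha)_+\big).$$

Add $1-t$ times (9) to $t$ times the second inequality of (7). The terms in $\nu$ cancel, and (6) follows. ∎

Define the nondecreasing function

$$\gamma(\delta)=\begin{cases}\delta-\frac32\delta^2&\text{if }0\le\delta\le\frac13,\\[2pt] \frac16&\text{if }\frac13\le\delta\le1.\end{cases}$$

**Theorem 4.3.** *For every two-label instance and every $h\ge1$,*

$$\hat L_h(\mathbf w)-L(\mathbf w)\le\big(\gamma(D/m)+h^{-1/2}\big)\,m\,\epsilon(\mathbf w).$$

*Proof.* We may assume $\hat L_h>L$ and apply Lemmas 4.1 and 4.2. It suffices to show $\Lambda\le\gamma(\delta)m$ for $\delta=D/m$. We use $pc\le D$, and the fact that $s-\frac32s^2\le\gamma(\delta)$ for $0\le s\le\delta$.

If $c\le\frac23m$, put $s=pc/m\le\delta$. Then $p\ge\frac32s$, and (4) gives $\Lambda\le ms(1-\frac32s)\le\gamma(\delta)m$.

Now let $c>\frac23m$. Taking $s=\frac23p\le\delta$ shows that $\frac23p(1-p)\le\gamma(\delta)$. If $\alpha\le m-c$, then twice (4) plus (5) gives

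$$3\Lambda\le p(1-p)\big(2m+(1-2u)\alpha-(1-u)(m-c)\big)\le2p(1-p)m.$$

If $\alpha>m-c$, then $m_{\ne}+(m_=-c+\alpha)_+\le m_{\ne}+m_=\le m-c<\alpha$. So (6) gives

$$\Lambda\le t(1-t)^2m=\frac{p(1-p)}{2-t}\,m.$$

For $t\le\frac12$ this is at most $\frac23p(1-p)m$. For $t>\frac12$ we have $p>\frac34$ and $\delta>\frac12$, so $t(1-t)^2\le\frac4{27}<\gamma(\delta)$. ∎

### 4.2 A SMALLER GAP FOR THE DEFENDER

Applying Theorem 4.3 at $\mathbf w^*$ gives the defender the coefficient $1/6$. We do better by evaluating the relaxation at slightly smaller edge weights, which offsets the term $um_{\ne}$ in (6).

**Theorem 4.4.** *For every two-label training set, every $C>0$ and every $h\ge1$, the minimizer $\mathbf w^\diamond$ of $\hat F_h$ satisfies*

$$F(\mathbf w^\diamond)\le\hat F_h(\mathbf w^\diamond)\le F(\mathbf w^*)+\Big(\frac4{27}+h^{-1/2}\Big)Cm\,\epsilon(\mathbf w^*).$$

*Proof.* The first inequality holds because $L\le\hat L_h$. Obtain $\mathbf w'$ from $\mathbf w^*$ by subtracting $\frac4{27}\min_kw_e^{*k}$ from both edge weights. Then $\mathbf w'$ is feasible and $\|\mathbf w'\|\le\|\mathbf w^*\|$. Normalize the scores so that $\mathbf w^*$ has edge weights $(1,u)$, and the amount subtracted is $\kappa=\frac4{27}u$. It suffices to prove

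$$\hat L_h(\mathbf w')\le L(\mathbf w^*)+\tfrac4{27}m+m/\sqrt h.\tag{10}$$

For every pair,

$$A(y,R;\mathbf w')-A(y,R;\mathbf w^*)=\kappa\sum_{f\notin R}\big(\mathbf 1[y\text{ cuts }f]-\mathbf 1[\hat y\text{ cuts }f]\big).\tag{11}$$

This is at most $\frac4{27}m$, which proves (10) when $\hat L_h(\mathbf w')=L(\mathbf w')$.

Otherwise apply Lemma 4.1 at $\mathbf w'$. An edge of positive damage is not cut by $\hat y$, so its damage is at least as large at $\mathbf w^*$ as at $\mathbf w'$. Property 3 therefore also holds at $\mathbf w^*$. We apply Lemma 4.2 there, with $V_b$ and $\Lambda$ evaluated at $\mathbf w^*$.

Consider (11) for either of the two pairs. An edge of $T$ is deleted in the second pair and, by property 4, uncut in the first. An inner edge is uncut in both. None of these $m'$ edges contributes positively, and the $m_{\ne}$ free edges cut by $\hat y$ contribute $-\kappa$ each. Property 1 now gives

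$$\hat L_h(\mathbf w')-L(\mathbf w^*)-m/\sqrt h\le\Lambda+\kappa(m-m'-m_{\ne}).\tag{12}$$

If $m_=\le c$, then $(m_=-c+\alpha)_+\le\alpha$, and (6) gives $\Lambda\le\frac4{27}m'+\kappa m_{\ne}$. If $m_=>c$, then $m'\ge c+m_=>2c$, and (4) gives $\Lambda\le m'/8\le\frac4{27}m'$. In both cases the right side of (12) is at most $\frac4{27}m$. ∎

## 5 LOWER BOUND ANALYSIS

Both lower bounds use a graph in which every large set has about as many outgoing edges as a random set, although the LP cannot certify this.

### 5.1 EXPANSION THAT SMALL LPS CANNOT CERTIFY

Consider a $\Delta$-regular graph on $n$ nodes, with $M=\Delta n/2$ edges. Let $\operatorname{cut}(S)$ count the edges with exactly one endpoint in $S$. We call the graph *$\eta$-mixing* if

$$\operatorname{cut}(S)\ge\big(2s(1-s)-\eta\big)M\qquad\text{for all }S,\text{ where }s=|S|/n.$$

**Lemma 5.1.** *Fix a rational $p\in(0,1)$, a number $\eta\in(0,1)$ and an integer $a\ge1$. There are an even $\Delta$ and infinitely many $n$, with $pn$ an integer, for which the following holds. Given at most $n^a$ nonnegative functions on the $pn$-element subsets of $[n]$, there is a bipartite $\Delta$-regular $\eta$-mixing graph on $[n]$ such that $\operatorname{cut}(\cdot)-\eta M$ is not a nonnegative combination of these functions and the constant 1.*

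The proof is in the appendix. We use the lemma in the following form.

**Corollary 5.2.** *Fix a polynomial-size scheme, and $p,\eta$ as above. Take $\Delta$ and a large $n$ from Lemma 5.1, with $a$ sufficiently large for the scheme. Let $(N,m,D)$ satisfy $N=O(n)$, and fix an attack $(y(S),R(S))$ for each $pn$-element set $S\subseteq[n]$. Then there is a bipartite $\Delta$-regular $\eta$-mixing graph on $[n]$ with the following property. Every instance that satisfies*

$$A(y(S),R(S);\mathbf w)=V-\lambda\operatorname{cut}(S)\quad\text{for all these }S,$$

*with constants $V$ and $\lambda\ge0$, has $\hat L(\mathbf w)\ge V-\lambda\eta M$.*

*Proof.* Apply Lemma 5.1 to the slacks of the inequalities of $Q$ at the points $v(y(S),R(S))$. For $\lambda=0$ the claim follows from $\hat L\ge L$.

If it fails for some $\lambda>0$, then $V-\lambda\eta M-\ell$ is nonnegative on $Q$. By Farkas' lemma, it agrees on $Q$ with a nonnegative combination of the slacks and 1. At the chosen points it equals $\lambda(\operatorname{cut}(S)-\eta M)$, a contradiction. ∎

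### 5.2 THE ATTACKER'S PROBLEM

**Theorem 5.3.** *For every polynomial-size scheme, every rational $\delta\in(0,\frac13]$ and every $\eta\in(0,1)$, there are arbitrarily large two-label instances of bounded degree with $D=\delta m$, edge weights $(1,1)$, and*

$$\hat L(\mathbf w)-L(\mathbf w)\ge\big(\delta-\tfrac32\delta^2-\eta\big)m.$$

*At $\delta=\frac13$ the coefficient is $\frac16-\eta$.*

*Proof.* Let $p=\frac32\delta$. Take $n$ core nodes and attach $\Delta$ leaves to each, giving the leaf edges fixed numbers. The core will carry $M$ further edges. Thus $m=3M$, and we set $D=p\Delta n=\delta m$.

For a set $S$ of $pn$ core nodes, let $y(S)$ be 2 on $S$ and 1 elsewhere. Let $R(S)$ consist of the $D$ leaf edges at $S$. Place on the core the graph that Corollary 5.2 provides for these attacks.

The two sides of its bipartition get true labels 1 and 2, and each leaf gets the true label of its neighbor. Choose scores so that $\theta_i(2)-\theta_i(1)$ is $(1-p)\Delta$ on the core and $-1$ on the leaves. One real feature suffices: with $w_n^1=0$ and $w_n^2=1$, this difference is $x_i\pm1$. Let $A_0$ be the value of the all-1 labeling with no deletions.

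Relabeling a leaf from 2 to 1 gains 1 and loses at most 1, so some optimal attack labels every leaf 1. Let $S$ be the set of core nodes that it labels 2, and let $s=|S|/n$. The leaf edges at $S$ have damage 1, and no other edge has positive damage. Hence

$$\begin{aligned}L-A_0&=(1-p)\Delta|S|-(\Delta|S|-D)_+-\operatorname{cut}(S)\\&=2M\min\{(1-p)s,\ p(1-s)\}-\operatorname{cut}(S)\\&\le2Ms(1-s)-\operatorname{cut}(S)\le\eta M.\end{aligned}$$

On the other hand, the attack $(y(S),R(S))$ has value $A_0+2Mp(1-p)-\operatorname{cut}(S)$. Corollary 5.2 gives $\hat L-A_0\ge2Mp(1-p)-\eta M$. Finally, $2Mp(1-p)=(\delta-\frac32\delta^2)m$ and $2\eta M\le\eta m$. ∎

The attacks $(y(S),R(S))$ delete only edges with fixed endpoints. Theorem 5.3 therefore also holds if attacks name edges by their endpoints. The next proof does use the convention of Section 3.1 that edges are named by their numbers.

### 5.3 THE DEFENDER'S PROBLEM

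Here we cannot choose the weights, so the training set must force the gap at the optimum.

**Theorem 5.4.** *For every polynomial-size scheme and every $\eta_0>0$, there are arbitrarily large two-label training sets of bounded degree with $D=\frac59m$, and values of $C$, such that $\epsilon(\mathbf w^*)>0$ and*

$$\inf_{\mathbf w}\hat F(\mathbf w)-F(\mathbf w^*)\ge\Big(\frac4{27}-\eta_0\Big)Cm\,\epsilon(\mathbf w^*).$$

*If the scheme is node-exact, the same lower bound holds for $F(\mathbf w^\diamond)-F(\mathbf w^*)$, for every minimizer $\mathbf w^\diamond$ of $\hat F$.*

*Proof.* Let $p=\frac59$, let $\eta$ be small, and take $n\ge1/\eta$ from Lemma 5.1. Note that 9 divides $n$. The constants in $O(\cdot)$ below are absolute.

*The training set.* There are $n$ core nodes of true label 1, which carry all $m=M$ edges. There are also $k=\lfloor(\frac59-\sqrt\eta)n\rfloor$ isolated nodes of true label 2. Split the edge numbers into $n$ blocks of size $\Delta/2$, one per core node.

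For a set $S$ of $pn$ core nodes, let $y(S)$ be 2 on $S$ and 1 elsewhere. Let $R(S)$ be the union of the blocks of $S$, so that $|R(S)|=D$. Place on the core the graph from Corollary 5.2. Since $\Delta$ is even, we can orient it with all in-degrees and out-degrees equal to $\Delta/2$. Number the edges so that those leaving a node form its block.

Put $W=3n/M$ and $C=W^2/(n\sqrt\eta)$. Every node has the single feature $1/(\eta W)$. Write $\beta=(w_n^1-w_n^2)/(\eta W)$. Mislabeling a core node scores $1-\beta$, and mislabeling an isolated node scores $1+\beta$. The values $\beta=\pm1$ are attained by node weights of norm $\eta W$. Also,

$$\frac{F(\mathbf w)}{Cn}=\frac{\sqrt\eta}{2W^2}\|\mathbf w\|^2+\frac{L(\mathbf w)}n,$$

and likewise for $\hat F$.

*The exact optimum.* Consider $\beta=-1$ and edge weights $(W,0)$. If a set $S$ of $sn$ core nodes is mislabeled, every edge meeting $S$ has damage $W$. There are $(\Delta|S|+\operatorname{cut}(S))/2\ge(2s-s^2-\eta)M$ such edges. The value of the attack, divided by $n$, is thus at most

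$$2s-3\big(2s-s^2-\tfrac59\big)_++3\eta.$$

For $s\le\frac13$ this is at most $\frac23+3\eta$. For $s\ge\frac13$ it equals $\frac23+(3s-1)(s-1)+3\eta$, which obeys the same bound. Therefore

$$\frac{F(\mathbf w^*)}{Cn}\le\frac{\sqrt\eta}2(1+\eta^2)+\frac23+3\eta.\tag{13}$$

A random set of $n/3-1$ core nodes misses a given edge with probability at least $\frac49$. So some set of that size meets at most $D$ edges, and the attacker can delete them all. For every $\mathbf w$, it follows that

$$L(\mathbf w)\ge k(1+\beta)_++(n/3-1)(1-\beta)_+\ge\tfrac23n-2.$$

Comparing with (13) gives $\|\mathbf w^*\|^2\le(1+O(\sqrt\eta))W^2$, and hence

$$m\,\epsilon(\mathbf w^*)\le\big(3+O(\sqrt\eta)\big)n.\tag{14}$$

With zero edge weights, the loss is $k(1+\beta)_++n(1-\beta)_+\ge2k$. For small $\eta$ this is incompatible with (13), so $\epsilon(\mathbf w^*)>0$.

*The relaxed optimum.* The attack $(y(S),R(S))$ keeps exactly the edges whose tail lies outside $S$. By the choice of orientation, $\operatorname{cut}(S)/2$ of them enter $S$. These have damage $w_e^1$, and the others have damage 0. For every $\mathbf w$, the value of the attack is therefore

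$$k(1+\beta)+\tfrac59n(1-\beta)-\tfrac12w_e^1\operatorname{cut}(S).$$

We use Corollary 5.2 when $\beta\le1$, and $\hat L\ge L\ge2k$ when $\beta>1$. With $x=w_e^1/W$, this gives

$$\frac{\hat F(\mathbf w)}{Cn}\ge\frac{2k}n+\sqrt\eta\,(1-\beta)_++\frac{\sqrt\eta}2x^2-\frac32\eta x\ge\frac{2k}n+\sqrt\eta\,(1-\beta)_+-2\eta^{3/2}.\tag{15}$$

Since $2k/n=\frac{10}9-O(\sqrt\eta)$, inequalities (13) and (15) show that $\inf\hat F-F(\mathbf w^*)\ge(\frac49-O(\sqrt\eta))Cn$. By (14), the first claim follows for small $\eta$.

*The learned weights.* For a node-exact scheme, $\beta=1$ and zero edge weights give $\hat F/(Cn)\le2k/n+\eta^{5/2}$. By (15), every minimizer then has $\beta\ge1-3\eta$. Hence

$$F(\mathbf w^\diamond)\ge Ck(2-3\eta)\ge\big(\tfrac{10}9-O(\sqrt\eta)\big)Cn.$$

The second claim follows from (13) and (14) as before. ∎

## 6 CONCLUSION

For binary AMN without edge features, we determined how closely polynomial-size relaxation schemes can approximate robustness to edge deletion. The optimal coefficients are $1/6$ for the attacker and $4/27$ for the defender, and branching on a constant number of nodes approaches both.

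The results do not cover more labels or edge additions. For budget fractions above $1/3$, we have not determined the attacker's coefficient as a function of the budget. The lower bounds also do not apply to arbitrary polyhedra tailored to one graph, or to semidefinite programs. Since eigenvalues can certify expansion, semidefinite relaxations are a natural candidate for going below these constants.

## Appendix

## A Proof of Lemma 5.1

Let $q$ be the denominator of $p$. In this appendix the graph has $qn$ nodes, so $M=q\Delta n/2$ and there are $O(n^a)$ given functions. Constants in $O(\cdot)$ depend only on $p,\eta,a$, and $n$ is large.

For $\alpha\in\mathbb Z_q^n$, let $\chi_\alpha$ be the corresponding character of $\mathbb Z_q^n$, and let $|\alpha|$ be the size of its support. The degree of a function is the largest $|\alpha|$ in its Fourier expansion. Norms and expectations of functions refer to the uniform measure. We use two published results.

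- **Ramanujan graphs** (Lubotzky et al., 1988). If $\Delta-1$ is a prime congruent to 1 modulo 4, there are infinitely many bipartite $\Delta$-regular graphs with girth tending to infinity and second largest adjacency eigenvalue at most $2\sqrt{\Delta-1}$.
- **Hypercontractivity** (O'Donnell, 2014, Chapter 10). For $s\ge2$, every real function $g$ of degree at most $k$ on $\mathbb Z_q^n$ satisfies $\|g\|_s\le c(q,k,s)\|g\|_2$, with a constant independent of $n$.

### A.1 The Graph

Choose such a degree $\Delta\ge4q/\eta^2$ and such a graph $G_0$ on $[n]$. Orient each edge $uv$ arbitrarily and give it an independent uniform shift $\psi_{uv}\in\mathbb Z_q$. The lift $G_1$ has node set $[n]\times\mathbb Z_q$ and joins $(u,j)$ to $(v,j+\psi_{uv})$. It is bipartite and $\Delta$-regular.

Fix a node set $S$ of density $s$, and let $s_v$ be its density above $v$. The eigenvalue bound and $\sum_v(s_v-s)^2\le n/4$ give

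$$\mathbb E\operatorname{cut}(S)=q\sum_{uv}(s_u+s_v-2s_us_v)\ge\big(2s(1-s)-\Delta^{-1/2}\big)M.$$

Here $\Delta^{-1/2}\le\eta/2$. The cut is a sum of $\Delta n/2$ independent terms in $[0,q]$. By Hoeffding's inequality, it falls $\eta M/2$ below its mean with probability at most $e^{-\eta^2\Delta n/4}\le e^{-qn}$. There are $2^{qn}$ sets, so we can fix shifts for which $G_1$ is $\eta$-mixing.

Each $z\in\mathbb Z_q^n$ defines a set of density exactly $p$:

$$S(z)=\{(v,j):j-z_v\in\{0,\dots,pq-1\}\}.$$

If $z_v=z_u+\psi_{uv}$, then $S(z)$ cuts no edge above $uv$.

### A.2 Local Distributions

Put $\bar a=a+1$ and $r=2\bar a+2$. Consider $q$ independent pairs of standard Gaussians, each with correlation $\rho^2$. Choose $\rho\in(0,1)$ so close to 1 that the same pair maximizes both coordinates with probability at least $1-\eta/4$. Then choose an integer $l\ge1$ with $r\rho^l\le1-\rho$. We may assume that $G_0$ has girth greater than $r^2l$.

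Let $\Gamma$ join distinct vertices at distance at most $l$ in $G_0$. Its degrees are bounded by a constant $\Delta_0$. Call $J\subseteq[n]$ *scattered* if $|J|\le n^{1/4}$ and every component of $\Gamma[J]$ has at most $r$ vertices.

Define a matrix $K$ on the nodes of $G_1$. Its diagonal entries are 1. For distinct nodes at distance $d\le l$ the entry is $\rho^{1+d}$, and all other entries are 0.

**Lemma A.1.** *If $J$ is scattered, then $K$ is positive semidefinite on $J\times\mathbb Z_q$.*

*Proof.* Entries between different components of $\Gamma[J]$ vanish, so consider one component $J_0$. Join each $\Gamma$-adjacent pair in $J_0$ by its unique path of length at most $l$ in $G_0$. These paths have at most $r^2l$ edges in total, so they form a tree. The tree lifts to $q$ disjoint copies in $G_1$.

By the girth bound, a path of length at most $l$ between distinct nodes above $J_0$ projects onto one of the chosen paths. It therefore lies within one copy. So $K$ splits into $q$ blocks of order at most $r$, each of the form $(1-\rho)I+\rho P-E$. Here $P$ has entries $\rho^{\text{tree distance}}$, and the entries of $E$ lie in $[0,\rho^l]$.

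The matrix $P$ is a covariance matrix of a Gaussian Markov chain on the tree, so $P\succeq0$. Finally, $\|E\|\le r\rho^l\le1-\rho$. ∎

For scattered $J$, draw a centered Gaussian vector $(g_{v,j})$ on $J\times\mathbb Z_q$ with covariance $K$. Put $z_v=\arg\max_jg_{v,j}$, and let $\mu_J$ be the law of $(z_v)_{v\in J}$. These laws are consistent under restriction. Each $z_v$ is uniform, and different components of $\Gamma[J]$ are independent.

Define a linear functional $\tilde{\mathbb E}$ by letting $\tilde{\mathbb E}\chi_\alpha$ be the expectation under $\mu_{\operatorname{supp}\alpha}$ if the support is scattered, and 0 otherwise. It has the following properties.

- **(P1)** On functions of the coordinates in a scattered set $J$, it is expectation under $\mu_J$. In particular, $\tilde{\mathbb E}1=1$.
- **(P2)** We have $|\tilde{\mathbb E}\chi_\alpha|\le1$. The value is 0 if $|\alpha|>n^{1/4}$ or if $\Gamma[\operatorname{supp}\alpha]$ has an isolated vertex.
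- **(P3)** We have $\tilde{\mathbb E}\operatorname{cut}_{G_1}(S(z))\le\eta M/4$.

For (P3), apply (P1) to each edge $uv$ of $G_0$. The pairs $(g_{u,j},g_{v,j+\psi_{uv}})$ are independent and have correlation $\rho^2$. Hence $z_v=z_u+\psi_{uv}$ with probability at least $1-\eta/4$.

### A.3 Positivity after Random Relabeling

Let $\pi$ be a uniform permutation of $[n]$, and let $\sigma\in\mathbb Z_q^n$ be uniform and independent of $\pi$. Define $\varphi(z)_i=z_{\pi(i)}+\sigma_i$.

**Lemma A.2.** *For every $b:\mathbb Z_q^n\to[0,1]$, with probability $1-O(n^{-\bar a})$,*

$$\tilde{\mathbb E}(b\circ\varphi)\ge-\tfrac\eta4\,\mathbb Eb-2n^{-\bar a}.$$

*Proof.* Put $f=(b+n^{-\bar a})/(\mathbb Eb+n^{-\bar a})$. Then $\mathbb Ef=1$ and $0\le f\le2n^{\bar a}$. It suffices to show that $\tilde{\mathbb E}(f\circ\varphi)\ge-\eta/4$ with the stated probability.

Let $k_0=8\bar a$, and let $g$ be the part of $f$ of degree at most $k_0$. With $s=40\bar a$, Hölder's inequality and hypercontractivity give

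$$\|g\|_2^2=\mathbb E[fg]\le(2n^{\bar a})^{1/s}\|g\|_s=O(n^{1/40})\|g\|_2.$$

Thus $\|g\|_2^2\le n^{1/10}$. Let $J$ be the set of coordinates $i$ with

$$\sum_{|\alpha|\le k_0,\ \alpha_i\ne0}|\hat f(\alpha)|^2\ge n^{-1/10}.$$

Then $|J|\le k_0n^{1/5}\le n^{1/4}$. Writing $(\pi\alpha)_{\pi(i)}=\alpha_i$, we have

$$\tilde{\mathbb E}(f\circ\varphi)=\sum_\alpha\hat f(\alpha)\,\chi_\alpha(\sigma)\,\tilde{\mathbb E}\chi_{\pi\alpha}=X_1+X_2+X_3.$$

Here $X_1$ collects the terms supported in $J$. Of the remaining terms, $X_2$ collects those with $|\alpha|\le k_0$, and $X_3$ collects the rest. All three sums are real.

*Terms inside $J$.* The graph $\Gamma$ has $O(n)$ connected sets of size $r+1$. Each lies in $\pi(J)$ with probability at most $n^{-3(r+1)/4}$. So $\pi(J)$ is scattered with probability $1-O(n^{-\bar a})$. In that case $X_1\ge0$ by (P1), because the part of $f$ supported in $J$ is the nonnegative function $\mathbb E[f\mid z_J]$.

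*Other terms of low degree.* For a pair $\{i,j\}\not\subseteq J$, let $c_{ij}$ be the sum of $|\hat f(\alpha)|^2$ over all $\alpha$ with $|\alpha|\le k_0$ and $\alpha_i,\alpha_j\ne0$. Then $c_{ij}\le n^{-1/10}$ and $\sum c_{ij}\le k_0^2n^{1/10}$.

A nonzero term of $X_2$ has some $i\notin J$ in its support. By (P2), the support also contains a $j$ with $\pi(i)\pi(j)\in\Gamma$. Parseval's identity gives

$$\mathbb E_\sigma X_2^2\le Y(\pi):=\sum_{\{i,j\}\not\subseteq J}c_{ij}\,\mathbf 1[\pi(i)\pi(j)\in\Gamma].$$

Let $t=10\bar a$. Expand $Y^t$ over sequences of $t$ pairs, and reveal $\pi$ on these pairs in order. At each step, at most $2t^2$ choices of the next pair have both endpoints already revealed. Every other choice maps to an edge of $\Gamma$ with conditional probability at most $\Delta_0/(n-2t)$. Therefore

$$\mathbb EY^t\le\Big(2t^2n^{-1/10}+\frac{\Delta_0k_0^2n^{1/10}}{n-2t}\Big)^t=O(n^{-\bar a}).$$

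For fixed $\pi$, the sum $X_2$ has degree at most $k_0$ in $\sigma$. Hypercontractivity gives $\mathbb EX_2^{2t}=O(\mathbb EY^t)$. By Markov's inequality, $|X_2|\le\eta/8$ with probability $1-O(n^{-\bar a})$.

*Other terms of high degree.* Let $k_0<k\le n^{1/4}$. Suppose that the image of a given $k$-set induces no isolated vertex in $\Gamma$. Two-coloring a spanning forest splits the set into two parts, such that every vertex of the larger part is mapped next to one of the smaller part.

There are at most $2^k$ splits. For each, reveal $\pi$ on the smaller part first. This bounds the probability of the event by

$$2^k\Big(\frac{k\Delta_0}{n-k}\Big)^{k/2}\le n^{-k/4}.$$

By Parseval's identity and (P2), $\mathbb EX_3^2\le n^{-k_0/4}\,\mathbb Ef^2\le2n^{-\bar a}$. Thus $|X_3|\le\eta/8$ with probability $1-O(n^{-\bar a})$. The three estimates together prove the lemma. ∎

### A.4 Completing the Proof

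Compose the given functions with $z\mapsto S(z)$. Discard those that vanish identically, and scale the others to functions $b_j$ of maximum 1. There are $O(n^a)$ of them, so a union bound gives one relabeling $\varphi$ that satisfies Lemma A.2 for all $j$.

Let $G$ be the image of $G_1$ under the bijection $(\pi(i),j)\mapsto(i,j+\sigma_i)$. It is bipartite, $\Delta$-regular and $\eta$-mixing, and $\operatorname{cut}_G(S(\varphi(z)))=\operatorname{cut}_{G_1}(S(z))$.

Suppose that $\operatorname{cut}_G-\eta M$ were a nonnegative combination of the given functions and 1. Then there would be $\lambda_j\ge0$ such that

$$\operatorname{cut}_{G_1}(S(z))-\eta M=\lambda_0+\sum_{j\ge1}\lambda_jb_j(\varphi(z))\qquad\text{for all }z.$$

The left side is at most $M$, so $\lambda_j\le M$ for each $j$ and $\sum_{j\ge1}\lambda_j\mathbb Eb_j\le M$. Applying $\tilde{\mathbb E}$, with (P3) on the left and Lemma A.2 on the right, gives

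$$-\tfrac34\eta M\ge-\tfrac14\eta M-O(n^{a-\bar a})M.$$

Since $\bar a=a+1$, this is false for large $n$. ∎
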